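# WHICH SYMMETRIC JUMPS CAN A TEST FOR CLUSTERS DETECT?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test for jumps that clusters the increments of a price process ignores their order in time. We determine what this costs for $n$ equally spaced increments on $[0,1]$ of a driftless diffusion with symmetric Lévy jumps. The volatility is deterministic, varies in time and lies between known positive bounds. In the worst case over monotone volatility, no test based on the unordered increments improves asymptotically on plain truncation by more than a constant factor in the jump size. This holds for every symmetric Lévy measure.

We then consider compound Poisson jumps of a fixed symmetric shape with an exponential moment, whose expected quadratic variation is fixed and smaller than the width of the variance range. Without the time order, the critical jump size is $(n\log n)^{-1/2}$ under monotone volatility and $n^{-1/2}(\log n)^{-2}(\log\log n)^{3/2}$ under Hölder volatility of index $0<\alpha<1$. With the time order it is $n^{-3/4}$ in both classes, provided $\alpha\ge1/4$ in the second. Against these alternatives, the split point of Bharath, Pozdnyakov and Dey, used with a fixed cutoff, is within logarithmic factors of the best test that ignores the order.

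KEYWORDS: Clustering; Jump diffusions; Minimax lower bounds; Normal variance mixtures; Test for jumps.

## 1 INTRODUCTION

Asset returns have heavier tails than the normal law, and there are two classical explanations. In Merton (1976) the price jumps, while in Clark (1973) the variance changes. Many procedures decide from discrete observations whether jumps are present; see Barndorff-Nielsen and Shephard (2006), Lee and Mykland (2008), Aït-Sahalia and Jacod (2009) and Ma and Feng (2026). All of these combine or compare increments that are close in time.

Bharath, Pozdnyakov and Dey (2013) proposed to treat the question as one of clustering. They sort the increments and look for the point at which the sample splits into two groups. Their volatility is constant, and they ask whether clustering remains useful in more general models. Any method that clusters the values of the increments, whether by a split point, by $k$-means or by fitting a mixture, gives a test that is a symmetric function of the increments. We call such a test *order-free*. This article asks how good an order-free test can be once the volatility varies in time.

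We assume zero drift, deterministic volatility between known positive bounds, and symmetric Lévy jumps. Our first result is a converse to the clustering idea. If the increments of the jump component stay below a small multiple of $\sqrt{\log n/n}$, then monotone volatility can hide that component from every order-free test. If one of them exceeds a large multiple of $\sqrt{\log n/n}$, plain truncation finds it. Up to a constant, order-free tests can therefore detect only the jumps that put observations beyond the truncation level. Nothing is assumed about the activity or the moments of the jumps.

Our second result concerns many small compound Poisson jumps, of a fixed shape with an exponential moment. Their expected quadratic variation is fixed and smaller than the width of the variance range. We find the exact order of the smallest jump size that order-free tests can detect, under monotone volatility and under Hölder volatility of index below one. In both cases it is $n^{-1/2}$ up to logarithmic factors. Tests that use the order reach $n^{-3/4}$, as long as the Hölder index is at least $1/4$.

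The closest earlier work is Carpentier, Duval and Mariucci (2021), which continues Mariucci and Reiß (2018). They determine when the small jumps of a Lévy process can be told from a Brownian motion of constant volatility, using extreme values and the third and fourth moments. The rate $n^{-3/4}$ for constant volatility is essentially theirs, and we include it only as a benchmark. It is also well known that centred normal or double exponential jumps give increments that are normal variance mixtures (see Andrews and Mallows, 1974). That observation needs unbounded variances and special jump laws, and it does not apply to jumps of constant modulus. To our knowledge, the lower bound for all symmetric Lévy measures and the two order-free rates are new.

Several of our tools are borrowed. Matching characteristic functions on a window of width $\sqrt{\log n}$ appears in Jacod and Reiß (2014), and matching moments by duality in Lepski, Nemirovski and Spokoiny (1999). Polyanskiy, Suresh and Wu (2017) use analytic continuation to obtain minimax rates. Our test for Hölder volatility is built on the realized Laplace transform of Todorov and Tauchen (2012).

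Section 2 describes the model, and Section 3 constructs the volatility that hides the jumps. Section 4 states the main results, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2 JUMP DIFFUSION MODEL

Fix $0<a<b$, and let
$$X_t=\int_0^t\sigma_s\,dB_s+J_t,\qquad 0\le t\le1 .$$
Here $B$ is a Brownian motion and $\sigma$ is deterministic with $a\le\sigma^2\le b$. The process $J$ is a symmetric Lévy process without Gaussian part, independent of $B$. Both $\sigma$ and $J$ may depend on $n$. The scaled increments are
$$Y_i=\sqrt n\,(X_{i/n}-X_{(i-1)/n})=\sqrt{v_i}\,Z_i+\xi_i,\qquad 1\le i\le n,$$
where $v_i$ is the average of $\sigma^2$ over the $i$th interval. The $Z_i$ are independent standard normal variables, and the $\xi_i$ are i.i.d., symmetric and infinitely divisible. We write $\nu$ for the Lévy measure of $\xi_1$ and $E_{v,J}$ for expectation. The null hypothesis is $J=0$.

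We consider two classes of variance vectors:

- $\mathcal M$ consists of the nondecreasing $v\in[a,b]^n$.
- $\mathcal H$ consists of the $v\in[a,b]^n$ with $|v_i-v_j|\le L|(i-j)/n|^\alpha$ for all $i,j$. Here $L>0$ and $0<\alpha<1$ are fixed.

A test is a measurable map $\varphi:\mathbb R^n\to[0,1]$, applied to $(Y_1,\dots,Y_n)$. It is *order-free* if it is invariant under permutations of its arguments. Its risk over a class $\mathcal V$ is
$$\sup_{v\in\mathcal V}E_{v,0}\varphi+\sup_{v\in\mathcal V}E_{v,J}(1-\varphi).$$

Throughout, $N=\log n$, and $m_G(z)=\int e^{zx}G(dx)$ for a compactly supported law $G$. The letter $C$ denotes constants that do not depend on $n$ and may change from line to line.

## 3 A VOLATILITY THAT HIDES THE JUMPS

Put $z=-u^2/2$. The characteristic function of $\xi_1$ at $u$ is $e^{\psi(z)}$, where
$$\psi(z)=\int\big(\cosh(x\sqrt{2z})-1\big)\,\nu(dx).$$
If $V$ is an independent variance with law $G$, then $\sqrt VZ_1+\xi_1$ has characteristic function $m_G(z)e^{\psi(z)}$. To hide the jumps, we need this product to be close to $m_{G'}(z)$ for a *positive* measure $G'$. The first lemma shows that a bound on the size of the exponent suffices.

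**Lemma 1.** *There is an absolute constant $M_0$ such that the following holds for $M\ge M_0$ and $d>0$. Let $K$ be holomorphic near the disc $|z|\le40M/d$ and real on the real axis. Suppose that $K(0)=0$ and $|K|\le M$ on that disc. Then there are probability measures $G,G'$ on $[-d,d]$, with $G$ depending only on $M$ and $d$, such that*
$$|m_G(z)e^{K(z)}-m_{G'}(z)|\le e^{-M},\qquad |z|\le M/d .$$

The second lemma turns such an approximation into a lower bound for testing.

**Lemma 2.** *Let $G,G'$ be laws on $[a,b]$. Suppose that $E\xi_1^2\le C_0$ and*
$$|m_G(z)e^{\psi(z)}-m_{G'}(z)|\le n^{-4},\qquad -4N/a\le z\le0 .$$
*Let $\mathbf V$ and $\mathbf V'$ be the increasing rearrangements of i.i.d. samples of size $n$ from $G$ and $G'$. Then every order-free test satisfies*
$$\big|E[E_{\mathbf V,J}\varphi]-E[E_{\mathbf V',0}\varphi]\big|\le C/n,$$
*where $C$ depends only on $a$, $b$ and $C_0$.*

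The third lemma uses infinite divisibility. It shows that the absence of large increments already gives the bound that Lemma 1 requires.

**Lemma 3.** *Let $t>0$, and call a jump of $\sqrt nJ$ large if its modulus exceeds $2t$. Suppose that $q=P(|\xi_1|>t)\le N/n$ and that $n$ exceeds an absolute constant. Then:*

1. *$\nu(|x|>2t)\le4q$.*
2. *The probability that $\xi_1$ contains a large jump and $|\xi_1|\le t$ is at most $16q^2$.*
3. *$\int_{|x|\le2t}\big(\cosh(Nx/(12t))-1\big)\,\nu(dx)\le N$.*

## 4 TESTS FOR JUMPS

### 4.1 Arbitrary symmetric jumps

The simplest order-free test rejects when some observation lies beyond a truncation level:
$$\varphi^*=\mathbb I\{\max_i|Y_i|>\sqrt{2bN}\}.$$
Thresholds of this kind are standard; see Lee and Mykland (2008) and Mancini (2009).

**Theorem 1.** *There are $c,C>0$, depending only on $a$ and $b$, such that for every $n\ge2$, every $J$ as in Section 2 and every order-free test $\varphi$,*
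$$\inf_{v\in\mathcal M}E_{v,J}\varphi\le\sup_{v\in\mathcal M}E_{v,0}\varphi+P\big(\max_i|\xi_i|>c\sqrt N\big)+\frac{CN^2}{n}.\tag{4.1}$$
*Conversely, uniformly in $v\in[a,b]^n$ and in $J$,*
$$E_{v,0}\varphi^*=o(1),\qquad E_{v,J}\varphi^*\ge P\big(\max_i|\xi_i|>2\sqrt{bN}\big)-o(1).\tag{4.2}$$

**Remark 1.** Let $\kappa=2\sqrt b/c$. Over $\mathcal M$, the worst-case power of an order-free test against $J$ exceeds its level by at most the worst-case power of $\varphi^*$ against $\kappa J$, plus $o(1)$. This is so even if the test was designed with full knowledge of the law of $J$.

### 4.2 Many small jumps

Fix $0<\theta<b-a$ and a symmetric random variable $\zeta$ with $E\zeta^2=1$ and $Ee^{t|\zeta|}<\infty$ for some $t>0$. This covers jumps of constant modulus, centred normal jumps and centred double exponential jumps. We assume that
$$J\text{ is compound Poisson with intensity }\theta/\delta^2\text{ and jumps distributed as }\delta\zeta,\qquad\delta=\delta_n\to0.\tag{4.3}$$
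The expected quadratic variation of $J$ is then $\theta$.

Given a family of tests and a class $\mathcal V$, call $\delta_n^*$ *critical* if the infimum of the risk tends to $1$ whenever $\delta_n/\delta_n^*\to0$, and tends to $0$ whenever $\delta_n/\delta_n^*\to\infty$. The tests may depend on $\mathcal V$ and on the law of $J$.

**Theorem 2.** *Assume (4.3).*

1. *For order-free tests over $\mathcal M$, the critical size is $\dfrac1{\sqrt{n\log n}}$.*
2. *For order-free tests over $\mathcal H$, it is $\dfrac{(\log\log n)^{3/2}}{\sqrt n\,(\log n)^2}$.*
3. *For arbitrary tests over $\mathcal M$, or over $\mathcal H$ with $\alpha\ge1/4$, it is $n^{-3/4}$.*

**Remark 2.** Part 2 is unchanged if the Hölder condition is imposed on the path $\sigma^2$. A Hölder path clearly has averages in $\mathcal H$. Conversely, given $v\in\mathcal H$, put $v_0=v_1$ and
$$\sigma^2_{(i-1+u)/n}=v_{i-1}+(v_i-v_{i-1})(4u-3u^2),\qquad0\le u\le1.$$
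This path has averages $v_i$ and Hölder constant at most $9L$. That suffices, because our lower bound works for every $L$ and uses vectors in a fixed compact subinterval of $(a,b)$.

### 4.3 The empirical split point

The empirical cross-over function of Bharath, Pozdnyakov and Dey (2013) takes the values
$$\Gamma_k=\frac1k\sum_{j\le k}Y_{(j)}-Y_{(k)}+\frac1{n-k}\sum_{j>k}Y_{(j)}-Y_{(k+1)},\qquad1\le k<n,$$
and $\Gamma_n=\bar Y-Y_{(n)}$. Their split point marks its last change of sign. Since $\Gamma_1\ge0>\Gamma_n$ almost surely, it equals $p_n=n^{-1}\max\{k:\Gamma_k\ge0\}$. We compare $p_n$ with a fixed cutoff, in place of the studentization that they propose for constant volatility.

**Proposition 1.** *There is $p^*<1$, depending only on $a$ and $b$, with the following property. If (4.3) holds and $\sqrt n\,\delta\to\infty$, then the risk of $\mathbb I\{p_n>p^*\}$ over $[a,b]^n$ tends to $0$.*

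By Theorem 2, a better clustering criterion can reduce this detectable jump size by a factor of order at most $\sqrt{\log n}$ over $\mathcal M$, and at most $(\log n)^2/(\log\log n)^{3/2}$ over $\mathcal H$.

## 5 CONCLUDING REMARKS

Against the alternatives (4.3), the choice of clustering criterion can gain only logarithmic factors over the split point. Discarding the time order costs a factor $n^{1/4}$ up to logarithms, over $\mathcal M$ and over $\mathcal H$ with $\alpha\ge1/4$. The proof of Theorem 2 shows that pairs of consecutive increments are enough to recover this factor.

The lower bounds persist in every larger model, including models with drift and leverage. The upper bounds extend, by conditioning, to random volatility in the stated classes that is independent of $(B,J)$. We have not proved them under leverage or for unknown $a$ and $b$. Our arguments also rely on symmetry, since $\sum_iY_i^3$ is order-free and responds to skewed jumps. The best constant in Theorem 1 and the lower bound for $\alpha\ge1$ are left open.

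## 6 APPENDIX

### 6.1 Proof of Lemma 1

By rescaling, we may take $d=4\sqrt M$. Then $M/d=d/16$, and $|K|\le M$ on $|w|\le5d/2$. Cauchy's estimates give $|K'|\le d/16$ and $|K''|\le1/8$ on $|w|\le3d/2$. Put $H(w)=w^2/2+K(w)$, and define the real function
$$g(x)=\frac1{2\pi i}\int_{-id}^{id}e^{H(w)-wx}\,dw,\qquad|x|\le d.$$

*The function $g$ is almost nonnegative.* By the intermediate value theorem, $H'(s)=x$ has a real solution with $|s-x|\le d/16$. Deform the path into the polygonal line through $-id$, $s-id$, $s+id$ and $id$. This line lies in $|w|\le3d/2$.

On the vertical side, $w=s+i\tau$, the exponent is $H(s)-sx-\tau^2/2+R(\tau)$, where $|R(\tau)|\le\tau^2/16$. Since $\operatorname{Re}e^R\ge2-e^{|R|}$, this side contributes at least
$$\frac{e^{H(s)-sx}}{2\pi}\int_{-d}^de^{-\tau^2/2}\big(2-e^{\tau^2/16}\big)\,d\tau .$$
The integral tends to $\sqrt{2\pi}\,(2-\sqrt{8/7})$, so it is positive for large $M$.

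On the horizontal sides, $w=y\pm id$ with $y$ between $0$ and $s$. By convexity, $y^2/2-yx\le(s-x)^2/2\le M/32$. The real part of the exponent is thus at most $M/32-8M+M\le-6M$. Hence
$$g(x)\ge-d\,e^{-6M}.\tag{6.1}$$

*The transform of $g$ is close to $e^H$.* Let $|z|\le d/16$ with $\operatorname{Re}z\ne0$. Then
$$\int_{-d}^de^{zx}g(x)\,dx=\frac1{2\pi i}\int_{-id}^{id}e^{H(w)}\,\frac{e^{(z-w)d}-e^{-(z-w)d}}{z-w}\,dw .$$
Consider the square with vertices $\pm d\pm id$. Move the path of the first term to the right half of its boundary, and the path of the second term to the left half. Exactly one of these deformations crosses the pole, and it contributes $e^{H(z)}$. On the new paths, each exponent has real part at most $-d^2/2+d|z|+M\le-6M$, and $|z-w|\ge15d/16$. Therefore
$$\int_{-d}^de^{zx}g(x)\,dx=e^{H(z)}+O(e^{-6M}).\tag{6.2}$$
By continuity, this also holds when $\operatorname{Re}z=0$.

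By (6.1), replacing $g$ with its positive part $g_+$ changes the integral in (6.2) by $O(Me^{-5M})$. In particular, $\int g_+=1+O(Me^{-5M})$. Let $G'$ have density proportional to $g_+$. Since $|m_{G'}(z)|\le e^M$, we obtain
$$m_{G'}(z)=e^{z^2/2+K(z)}+O(Me^{-4M}).$$
Let $G$ be given by the same construction with $K=0$. Then $m_Ge^K-m_{G'}=O(Me^{-3M})$, with an absolute constant, which proves the lemma. ∎

### 6.2 Proof of Lemma 2

Let $V\sim G$ and $V'\sim G'$ be independent of $(Z_1,\xi_1)$. The characteristic functions of $\sqrt VZ_1+\xi_1$ and $\sqrt{V'}Z_1$ differ by at most $n^{-4}$ for $u^2\le8N/a$. Both are bounded by $e^{-au^2/2}$ for all $u$. By Fourier inversion, the densities differ by $O(\sqrt Nn^{-4})$ uniformly.

Integrate this bound over $[-n,n]$, and use Chebyshev's inequality outside that interval. The total variation distance is $O(n^{-2})$ for one observation, and hence $O(1/n)$ for i.i.d. samples of size $n$.

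Finally, reorder each sample so that its variances increase. The pairs $(Z_i,\xi_i)$ remain i.i.d. and independent of the variances, and an order-free test keeps its value. ∎

### 6.3 Proof of Lemma 3

View $\xi_1$ as the value at time $1$ of a symmetric Lévy process, and put $\Lambda=\nu(|x|>2t)$. A large jump forces the process to leave $[-t,t]$. By Lévy's maximal inequality, this has probability at most $2q$. Thus $1-e^{-\Lambda}\le2q$, which gives part 1.

Write $\xi_1=\xi'+\xi''$, where $\xi''$ is the sum of the large jumps. The two terms are independent, and $\xi'-\xi''$ has the law of $\xi_1$. Hence $P(|\xi'|>t)\le2q$. If there is exactly one large jump and $|\xi_1|\le t$, then $|\xi'|>t$. The probability in part 2 is therefore at most $2q\Lambda+\Lambda^2/2\le16q^2$.

By Lévy's inequality again, the process without its large jumps leaves $[-t,t]$ by time $1$ with probability at most $4q\le n^{-1/2}$. At the exit time it is within $3t$ of its starting point. Iterating with the strong Markov property, as in the Hoffmann-Jørgensen inequality, gives $P(|\xi'|>3kt)\le n^{-k/2}$ for $k\ge1$. Consequently
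$$Ee^{N\xi'/(12t)}\le\sum_{k\ge0}n^{(k+1)/4}n^{-k/2}\le n .$$
The logarithm of the left side is the integral in part 3. ∎

### 6.4 Proof of Theorem 1

By enlarging $C$, we may assume that $n$ is large. Put $d=(b-a)/2$ and $M=4N\max(1,d/a)$. Choose $c=c(a,b)$ so small that $40M/d\le N/(288c^2)$.

Let $t=c\sqrt N$ and $\pi_n=P(\max_i|\xi_i|>t)$. If $\pi_n\ge1-1/n$, then (4.1) is trivial. Otherwise $(1-q)^n>1/n$, so $q\le N/n$ and Lemma 3 applies.

Remove the large jumps from $J$. By part 2 of Lemma 3, this changes the sample with probability at most $\pi_n+16N^2/n$. The exponent of the remaining process is
$$K(z)=\int_{|x|\le2t}\big(\cosh(x\sqrt{2z})-1\big)\,\nu(dx).$$
It is entire and has nonnegative Taylor coefficients. By part 3 of Lemma 3, $|K|\le N\le M$ on $|z|\le N/(288c^2)$. It also follows that the variance $K'(0)$ is at most $288c^2$.

Take $G$ and $G'$ from Lemma 1, and translate both by $(a+b)/2$. For $z\le0$, this multiplies the error by a factor of at most one. Since $M\ge4N$ and $M/d\ge4N/a$, Lemma 2 applies to the process without large jumps. The vectors $\mathbf V$ and $\mathbf V'$ lie in $\mathcal M$, so (4.1) follows.

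For (4.2), the level is at most $nP(|Z_1|>\sqrt{2N})=o(1)$. Let $I$ be the first index that maximizes $|\xi_i|$. It is independent of the $Z_i$. If $|\xi_I|>2\sqrt{bN}$, the test rejects unless $|Z_I|>(2-\sqrt2)\sqrt N$, and this has probability $o(1)$. ∎

### 6.5 Proof of Theorem 2

Put $h=\delta\sqrt n$. The measure $\nu$ is $\theta/h^2$ times the law of $h\zeta$. Thus $\psi(z)=\theta z+K(z)$, where
$$K(z)=\frac\theta{h^2}E\big[\cosh(h\zeta\sqrt{2z})-1-h^2\zeta^2z\big].$$
For $z\le0$ we have $K(z)\ge0$. The exponential moment makes $K$ holomorphic on a disc $h^2|z|<c_0$, and
$$K(z)=\gamma h^2z^2\big(1+O(h^2|z|)\big)\quad\text{as }h^2|z|\to0,\qquad\gamma=\theta E\zeta^4/6.\tag{6.3}$$

#### 6.5.1 Part 1

Suppose that $h\sqrt N\to0$. Take $d=(b-a-\theta)/2$ and $M=4N\max(1,d/a)$. By (6.3), $|K|=O(h^2N^2)=o(M)$ on $|z|\le40M/d$, so Lemma 1 applies. Translate $G$ by $a+d$ and $G'$ by $a+d+\theta$. Both laws then live on $[a,b]$ and satisfy the hypothesis of Lemma 2. Every order-free test therefore has risk at least $1-C/n$.

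Suppose that $h\sqrt N\to\infty$, and let $t=2\sqrt{bN}$. By (4.2), it suffices to show that $P(\max_i|\xi_i|\le t)\to0$. If this fails, then $q=O(1/n)$ along a subsequence. Part 1 of Lemma 3 gives $P(h|\zeta|>2t)=O(\delta^2)\to0$. Part 3, together with $\cosh y-1\ge y^4/24$, gives
$$N^2h^2\,E[\zeta^4;\,h|\zeta|\le2t]=O(N).$$
The expectation tends to $E\zeta^4$, so $h^2N=O(1)$, a contradiction. Hence the risk of $\varphi^*$ tends to $0$, even over $[a,b]^n$.

#### 6.5.2 Part 2, lower bound

Suppose that $h=o((\log N)^{3/2}/N^2)$. We construct mixing laws whose densities are bounded below, so that sorted samples from them are Hölder.

Write $\|p\|$ for the supremum norm on $[-1,1]$. We use three classical facts about real polynomials $p$ of degree at most $D$; see Borwein and Erdélyi (1995) for the first two and Schmüdgen (2017) for the third.

- (V. Markov) $\|p^{(k)}\|\le D^{2k}\|p\|/(2k-1)!!\le D^{2k}\|p\|/k!$.
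- (Chebyshev) $|p(x)|\le(|x|+\sqrt{x^2-1})^D\|p\|$ for real $x$ with $|x|\ge1$.
- (M. Riesz) A linear functional on these polynomials that is nonnegative whenever $p\ge0$ on $[-1,1]$ is integration against a positive measure on $[-1,1]$.

*Step 1: parameters.* Fix $0<r<\min\{(b-a-\theta)/2,\,L/9\}$, and put $\tilde K(z)=K(z/r)$. Define
$$\rho=4rN/a,\qquad D=\lceil e\rho+5N\rceil,\qquad M=2\log N,\qquad d=\eta M^2/D^2,\qquad R=M/d .$$
Here $\eta=\eta_n\to0$ so slowly that $h^2R^2=o(M)$. This is possible because $h^2D^4=o(M^3)$. Note that $R\ge N^{2-o(1)}$.

By (6.3), $|\tilde K|=o(M)$ on $|z|\le40R$. Lemma 1 gives laws $G,G'$ on $[-d,d]$ for which $\mathcal E=m_Ge^{\tilde K}-m_{G'}$ satisfies $|\mathcal E|\le N^{-2}$ on $|z|\le R$.

Let $U$ be the uniform law on $[-1,1]$, and let $A$ be the law of $(1-d)\cos\tau$ with $\tau$ uniform on $[0,2\pi]$. Then $Q=(U+A*G)/2$ is a law on $[-1,1]$.

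*Step 2: a positive functional.* For $F(z)=\sum_kF_kz^k$, write $F(\partial)p=\sum_kF_kp^{(k)}$. Cauchy's estimates and Markov's inequality give
$$\|F(\partial)p\|\le e^{D^2/R}\,\|p\|\sup_{|z|\le R}|F(z)|,\qquad e^{D^2/R}=e^{\eta M}=N^{o(1)}.\tag{6.4}$$
On polynomials of degree at most $D$, define
$$\Lambda(p)=2\int e^{\tilde K(\partial)}p\,dQ-\int p\,dU .$$
Taylor's formula gives $\int f\,d(A*G)=\int m_G(\partial)f\,dA$ for every polynomial $f$, and likewise for $G'$. Hence
$$\Lambda(p)=\int\big(e^{\tilde K(\partial)}-1\big)p\,dU+\int\mathcal E(\partial)p\,dA+\int p\,d(A*G').\tag{6.5}$$

By (6.4), the second term has modulus at most $N^{-2+o(1)}\|p\|$. For the first term, put $F(z)=(e^{\tilde K(z)}-1)/z$, which is bounded by $N^{o(1)}/R$ on $|z|\le R$. The integrand is the derivative of $F(\partial)p$. So the first term has modulus at most $\|F(\partial)p\|\le N^{-2+o(1)}\|p\|$.

Now let $p\ge0$ on $[-1,1]$, and let $|y|\le d$. The function $p(y+(1-d)\cos\tau)$ is a nonnegative trigonometric polynomial of degree at most $D$. Each of its Fourier coefficients is bounded by its mean, so its maximum is at most $2D+1$ times its mean. Chebyshev's bound, applied to the interval $y+[-1+d,1-d]$, now gives
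$$\|p\|\le\Big(\frac{1+\sqrt d}{1-\sqrt d}\Big)^D(2D+1)\int p(x+y)\,A(dx).$$
Since $D\sqrt d=\sqrt\eta\,M=o(\log N)$, the third term of (6.5) is at least $N^{-1-o(1)}\|p\|$.

All these bounds are uniform in $p$. For large $n$, therefore, $\Lambda(p)\ge0$ whenever $p\ge0$ on $[-1,1]$. Also $\Lambda(1)=1$. By Riesz's theorem, $\Lambda$ is integration against a law $W$ on $[-1,1]$. Put $Q'=(U+W)/2$.

*Step 3: the transforms are close.* By construction, $\int p\,dQ'=\int e^{\tilde K(\partial)}p\,dQ$ for $\deg p\le D$. Taking $p(x)=x^k$ shows that $m_{Q'}$ and $m_Qe^{\tilde K}$ have the same Taylor coefficients up to order $D$. Since $hN\to0$, their difference is bounded by $2e^{e\rho+1}$ on $|z|\le e\rho$. By the Schwarz lemma, it is at most $2e^{e\rho+1-D}\le n^{-4}$ on $|z|\le\rho$.

Let $\bar v=(a+b-\theta)/2$. Map $Q$ by $x\mapsto\bar v+rx$ and $Q'$ by $x\mapsto\bar v+\theta+rx$. The resulting laws live inside $(a,b)$ and satisfy the hypothesis of Lemma 2.

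*Step 4: the sorted samples are Hölder.* Both $Q$ and $Q'$ dominate $U/2$, so their quantile functions are $4$-Lipschitz. The distance between the $i$th and $(i+k)$th order statistics of a uniform sample on $[0,1]$ exceeds $x$ with probability $P(\mathrm{Bin}(n,x)<k)$. By Chernoff's bound, this is at most $e^{-nx/8}$ when $nx\ge2k$.

Take $x=(2k+24N)/n$ and sum over $i$ and $k$. With probability at least $1-1/n$, for all $i$ and $k$,
$$\mathbf V_{i+k}-\mathbf V_i\le\frac{4r(2k+24N)}n\le\big(8r+96rNn^{\alpha-1}\big)(k/n)^\alpha\le L(k/n)^\alpha ,$$
once $n$ is large. The same holds for $\mathbf V'$. Both vectors thus belong to $\mathcal H$ with probability at least $1-2/n$. By Lemma 2, every order-free test has risk at least $1-C/n$.

#### 6.5.3 Part 2, upper bound

Suppose that $hN^2/(\log N)^{3/2}\to\infty$. If $h\sqrt N\to\infty$, the test $\varphi^*$ succeeds. By passing to subsequences, we may therefore assume that $h=O(N^{-1/2})$.

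*Step 1: the test.* Now let $\rho=N/(6b)$, and put
$$\hat\ell(s)=\frac1n\sum_i\cos(\sqrt{2s}\,Y_i),\qquad\ell_v(s)=\frac1n\sum_ie^{-sv_i}.$$
The mean of $\hat\ell(s)$ is $\ell_v(s)$ under the null, and $\ell_v(s)e^{-\theta s+K(-s)}$ under the alternative.

As a function of $u=\sqrt{2s}$, the difference $\hat\ell-E\hat\ell$ vanishes at $0$. Its derivative is centred and has variance at most $(b+\theta)/n$. Hence
$$E\sup_{[0,\rho]}|\hat\ell-E\hat\ell|\le\sqrt{2\rho(b+\theta)/n}=o(n^{-1/3}).$$

Reject when the uniform distance on $[0,\rho]$ from $\hat\ell$ to the set $\{\ell_v:v\in\mathcal H\}$ exceeds $n^{-1/3}/2$. This test is order-free. Its risk tends to $0$ unless, along a subsequence, there are $v,v'\in\mathcal H$ with
$$\sup_{0\le s\le\rho}\big|\ell_{v'}(s)-\ell_v(s)e^{-\theta s+K(-s)}\big|\le n^{-1/3}.\tag{6.6}$$
We show that (6.6) is impossible.

*Step 2: extrapolation.* Let $\mu=\min\{\min_iv_i',\ \theta+\min_iv_i\}\le b$, and define
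$$f_0(s)=e^{\mu s}\ell_{v'}(s),\qquad f_1(s)=e^{(\mu-\theta)s+K(-s)}\ell_v(s).$$
By (6.6), $|f_0-f_1|\le e^{-N/6}$ on $[0,\rho]$.

Choose $T=T_n$ such that $T/\log N\to\infty$, $T=o(N)$ and $T^{3/2}=o(hN^2)$. Put $S=\sqrt T/h$. Then $h^2S\to0$ and $T=o(N^2/S)$; in particular, $S\le N^2$ for large $n$. By (6.3) and the choice of $\mu$, we have $|f_0-f_1|\le e^{CT}$ on the half-disc $\{\operatorname{Re}s\ge0,\ |s|\le S\}$. We claim that, for large $n$,
$$|f_0-f_1|\le e^{-T}\quad\text{on }[0,S/2].\tag{6.7}$$

This is clear for $s\le\rho$, so suppose that $S>2\rho$. In the open half-disc slit along $[0,\rho]$, consider the bounded harmonic function
$$\omega(s)=\frac2\pi\big(\operatorname{Re}\arcsin(\rho/s)-\arcsin(\rho/S)\big).$$
It is at most $1$ on the slit and at most $0$ on the imaginary axis. It is also at most $0$ on the arc, because $\arcsin$ has nonnegative Taylor coefficients.

The function $\log|f_0-f_1|+N\omega/6$ is subharmonic and bounded above. Its boundary values, except possibly at $0$, are at most $CT$. By the extended maximum principle, it is at most $CT$ throughout.

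For real $s$ with $\rho<s\le S/2$, we have $\omega(s)\ge2\rho/(\pi S)$. So $\log|f_0-f_1|\le CT-N^2/(18\pi bS)\le-T$, which proves (6.7).

*Step 3: the contradiction.* By the Hölder condition, at least $nN^{-C}$ coordinates of $v$ lie within $N^{-2}$ of $\min_iv_i$. Therefore
$$N^{-C}\le e^{s\min_iv_i}\ell_v(s)\le1,\qquad0\le s\le N^2,\tag{6.8}$$
and the same holds for $v'$. Since $K(-s)\ge0$, the choice of $\mu$ gives $\max(f_0,f_1)\ge N^{-C}$ on $[0,S/2]$.

As $e^{-T}=o(N^{-C})$, the bound (6.7) implies that $f_1/f_0\to1$ uniformly on $[0,S/2]$. Taking logarithms and using (6.8), we get
$$K(-s)=s\big(\theta+\min_iv_i-\min_iv_i'\big)+O(\log N),\qquad0\le s\le S/2.$$
Hence $K(-S/2)-2K(-S/4)=O(\log N)$. By (6.3), however, the left side is $(\gamma/8+o(1))T$. This contradicts $T/\log N\to\infty$.

#### 6.5.4 Part 3

Suppose that $nh^4\to\infty$. Consider the statistic
$$\sum_{j\le n/2}\big(Y_{2j-1}^4-6Y_{2j-1}^2Y_{2j}^2+Y_{2j}^4\big).$$
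Under the null, its mean is $3\sum_j(v_{2j}-v_{2j-1})^2$. This is $O(\sqrt n)$ on $\mathcal M$, and also on $\mathcal H$ when $\alpha\ge1/4$. The fourth cumulant of $\xi_1$ is $6\gamma h^2$, so the jumps add $12\gamma h^2\lfloor n/2\rfloor$ to the mean.

Under either hypothesis the variance is $O(n(1+h^6))$. Reject when the statistic exceeds $3\gamma nh^2$. By Chebyshev's inequality, the risk is $O(1/(nh^4)+\delta^2)$, which tends to $0$.

Suppose that $nh^4\to0$, and put $\beta=a+\theta$. Let $f$ be the density of $\sqrt aZ_1+\xi_1$, and let $\phi$ be the $N(0,\beta)$ density. Both correspond to constant volatilities, which belong to both classes. Define
$$k(w)=\frac\theta{h^2}E\big[\cosh(h\zeta w)-1-h^2\zeta^2w^2/2\big].$$
In a strip $h|\operatorname{Re}w|\le c_1$, this function is holomorphic and satisfies
$$|k(w)|\le Ch^2|w|^4,\qquad\operatorname{Re}k(x+iu)\le k(x)+\theta u^2/2 .$$

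For $|y|\le h^{-1/2}$, Fourier inversion along the line $\operatorname{Re}w=y/\beta$ gives
$$f(y)/\phi(y)=E\exp k\big(y/\beta+iZ_1/\sqrt\beta\big).$$
Here $k(y/\beta)=O(1)$. Using $|e^k-1|\le|k|\max(1,e^{\operatorname{Re}k})$ and $\theta<\beta$, we obtain
$$|f(y)/\phi(y)-1|\le Ch^2E\big[(y^4+Z_1^4)e^{\theta Z_1^2/(2\beta)}\big]\le Ch^2(1+y^4).$$

Both laws have bounded eighth moments, so they give mass $O(h^4)$ to $\{|y|>h^{-1/2}\}$. Their squared Hellinger distance is therefore $O(h^4)=o(1/n)$. The total variation distance between the two samples tends to $0$, and the infimum of the risk tends to $1$. ∎

### 6.6 Proof of Proposition 1

It suffices to argue along an arbitrary sequence of vectors $v\in[a,b]^n$. Put $x_0=\sqrt{8b}$ and $p^*=1-P(\sqrt aZ_1>x_0)/2$.

*Under the null.* With probability tending to one, $\bar Y<x_0/2$ and $Y_{(k)}\ge x_0$ for all $k>p^*n$. On this event, $\Gamma_k\ge0$ with $p^*n<k<n$ requires
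$$\sum_{j>k+1}\big(Y_{(j)}-Y_{(k+1)}\big)\ge(m+1)x_0/2,\qquad m=n-k-1.\tag{6.9}$$

Condition on which observations are the $m$ largest, and on the values of all the others. The $m$ largest are then independent normal variables conditioned to exceed $x=Y_{(k+1)}$. For $x>0$, their excesses are stochastically smaller than exponential variables of rate $x/b$. By Chernoff's bound, (6.9) has conditional probability at most $2^me^{-(m+1)xx_0/(4b)}$.

For $x\ge x_0$, this is at most $2^me^{-2(m+1)}$, which is summable in $m$. For fixed $m$ it tends to $0$ in probability, because $Y_{(n-m)}\to\infty$. Dominated convergence gives $P(p_n>p^*)\to0$.

*Under the alternative.* Let $h=\delta\sqrt n\to\infty$ and $\lambda=\theta/h^2$, so that $\lambda\to0$ and $n\lambda\to\infty$. Choose $\eta>0$ with $P(\zeta>2\eta)>2\eta$.

Each $Y_i$ exceeds $\sqrt h$ with probability at most $\lambda+e^{-h/(2b)}=(1+o(1))\lambda$. By considering a single jump, we see that it exceeds $\eta h$ with probability at least $(2-o(1))\eta\lambda$.

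Let $m$ be the number of observations above $\sqrt h$, and put $k=n-m-1$. With probability tending to one, $m\le2n\lambda$, at least $\eta n\lambda$ observations exceed $\eta h$, and $0\le Y_{(k+1)}\le\sqrt h$. On this event,
$$\Gamma_k\ge\frac{\eta^2h}3-2\sqrt h-\frac1k\sum_i|Y_i| .$$
The last term is bounded in probability, so $\Gamma_k>0$ with probability tending to one. Since $k/n\to1$, it follows that $p_n\to1$ in probability. ∎
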